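\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}

\title{Bellman Inversion without Determinants:\\
A Short Proof that $Q$-Values Identify World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns only values may still hold a complete model of its environment. Letcher et al.\ proved that, in a finite MDP with $n$ states, the $Q$-values for $n$ or more goals generically determine the transition kernel, and they bounded the error when these values are approximate. Their proof expands a Gram determinant as a rational function of the parameters. We give a short proof of the whole theorem that uses no determinants. It rests on one observation: a linear dependence among the agent's value functions is an \emph{eigenvector} of a fixed operator on a space of dimension $n(n-1)$. Counting eigenvalues then handles discount factors, policies and kernels alike. We also reprove the stronger form of the theorem given in their appendix. Its entropy-regularised case relied on Wilkie's o-minimality theorem, which we replace by a change of variables and one Taylor series.
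\end{abstract}

\section{Introduction}\label{sec:intro}

Different environments can produce the same value function, so the values for one task rarely reveal the dynamics \citep{Grimm2020}. Letcher et al.\ \citep{Letcher2026} showed that several tasks can remove this ambiguity. They read the Bellman equation as a linear system $MP(s,a)=Q(s,a)$ for the unknown kernel $P$, where the matrix $M$ has one row of values for each goal. Their main result, the theorem ``Finite MDPs'' of \citep[Section~4.1]{Letcher2026}, says that $M$ generically has full rank, and bounds the error of the recovered kernel.

The obstacle is that each goal has its own policy, so independent rewards can have dependent values. For example, let an agent move freely between two states, and give it the reward vectors $(1,-3)$ and $(-3,1)$. Under the optimal policies, the rows of $M$ are these vectors plus $\frac{\gamma}{1-\gamma}(1,1)$. They are dependent at the discount factor $\gamma=1/2$, and at no other. Any proof of the theorem has to answer the following question:
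\begin{center}
\emph{Why can the rank drop only at exceptional parameters?}
\end{center}
The answer in \citep{Letcher2026} is to solve the Bellman equation and study $\det(M^\top M)$. We substitute a supposed dependence into the equation instead, which leads to two contributions.

\textbf{For the main theorem}, we show that the terms of the dependence form an eigenvector, with eigenvalue $1/\gamma$, of an operator that does not involve $\gamma$ (Lemma~\ref{lem:eigen}). So at most $n(n-1)$ discount factors fail. The same lemma shows that at most $n(n-1)$ policies fail on any line through the uniform policy. This removes Cramer's rule, the Leibniz and Cauchy--Binet expansions, the degree count and the zero sets of multivariate rational functions. For the lower bound on the error, we use an MDP whose $Q$-values are its transition probabilities plus a known constant. Appendix~\ref{app:main} contains the complete proof.

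\textbf{For its stronger form} \citep[Appendix~C.3]{Letcher2026}, the hard case is that of entropy-regularised policies, where failures must not accumulate at zero temperature. We show that the policy is an analytic function of the exponentiated action gaps, even at zero temperature. This makes o-minimality unnecessary (Appendix~\ref{app:strong}). Section~\ref{sec:related} discusses earlier work and the ideas that we borrow from it.

\section{Background}\label{sec:background}

\paragraph{Goal-conditioned MDPs.}
We work in the finite setting of \citep{Letcher2026}, with $n$ states, $m$ actions, $L$ goals and a discount factor $\gamma\in[0,1)$. The kernel $P$ assigns a probability vector $P(s,a)\in\R^n$ to each state and action. Goal $l$ has a reward vector $R_l\in\R^n$ and a policy $\pi_l(a\mid s)$, and its exact action-values are
\[
Q^\pi_l(s,a)\coloneqq\mathbb{E}_{\pi_l}\Big[\sum\nolimits_{t\ge0}\gamma^tR_l(s^{t+1})\Bigm| s^0=s,\ a^0=a\Big].
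\]
We collect values over goals in a vector $Q^\pi(s,a)\in\R^L$, and rewards as the rows of a matrix $R\in\R^{L\times n}$. The goals \emph{span} the state space if $\rank R=n$. A row of a matrix, when written on its own, is treated as a column vector.

\paragraph{The Bellman equation.}
Any array of values $Q$ determines, without reference to $P$, the $L\times n$ matrix
\[
M_{ls}\coloneqq R_l(s)+\gamma\sum\nolimits_a\pi_l(a\mid s)\,Q_l(s,a).
\]
We call it $M^\pi$ when $Q=Q^\pi$. The Bellman equation is then
\begin{equation}\label{eq:bellman}
Q^\pi(s,a)=M^\pi P(s,a).
\end{equation}
If $M^\pi$ has \emph{full rank}, meaning rank $n$, then no other kernel satisfies \eqref{eq:bellman}, and so $(Q^\pi,\pi,R,\gamma)$ identifies $P$. Let $P^{\pi_l}$ be the stochastic matrix whose row $s$ is $\sum_a\pi_l(a\mid s)P(s,a)$. Inserting \eqref{eq:bellman} into the definition of $M^\pi$ gives
\begin{equation}\label{eq:rows}
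M^\pi_l=R_l+\gamma P^{\pi_l}M^\pi_l .
\end{equation}
As $I-\gamma C$ is invertible for every stochastic matrix $C$, this equation determines $M^\pi$, which depends continuously (indeed analytically) on $(P,\pi,R,\gamma)$.

\section{From Dependence to Eigenvectors}\label{sec:method}

Suppose that $n$ spanning goals satisfy $\sum_lc_lM^\pi_l=0$. Viewed as a condition on the coefficients $c_l$, this is nonlinear in $\gamma$. We take the \emph{terms} $z_l=c_lM^\pi_l$ as unknowns instead. They sum to zero, and \eqref{eq:rows} gives $z_l=c_lR_l+\gamma P^{\pi_l}z_l$. Since the rewards form a basis, summing over $l$ determines $c$ from $z$, and what remains has the form $z=\gamma Kz$. Nothing here requires stochastic matrices, so we state the conclusion in general.

\begin{lemma}[Few failures on a line]\label{lem:eigen}
Let $b_1,\dots,b_n$ be a basis of $\R^n$, and let $B_1,\dots,B_n$ be $n\times n$ matrices. For every real $t$, apart from at most $n(n-1)$ non-zero values, any vectors $x_1,\dots,x_n$ satisfying
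\[
x_l=b_l+tB_lx_l\qquad(l=1,\dots,n)
\]
are linearly independent.
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. In the two-state example of the introduction, $K$ has eigenvalues $1$ and $2$, and the second accounts for the failure at $\gamma=1/2$.

\section{Theoretical Results}\label{sec:results}

\paragraph{Notation.}
``Almost every'' refers to Lebesgue measure, taken in the affine hull for policies and kernels. Values $Q$ are \emph{$\ep$-approximate} if $\norm{Q(s,a)-Q^\pi(s,a)}_1\le\ep$ for all $s,a$. For a matrix, $\norm{\cdot}_1$ is the induced norm, which is the largest $\ell_1$ norm of a column. The pseudo-inverse $M^+$ satisfies $M^+M=I$ when $M$ has full rank. An \emph{estimator} maps $(Q,\pi,R,\gamma)$ to an array $\hat P$, and its \emph{error} is $\max_{s,a}\norm{\hat P(s,a)-P(s,a)}_1$.

\begin{theorem}[Finite MDPs; Letcher et al.\ \citep{Letcher2026}]\label{thm:main}
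Consider a finite MDP with $L\ge n$ goals.
\begin{enumerate}[label=(\alph*)]
\item For each $\pi$, the matrix $M^\pi$ has full rank, so that $P$ is identified, for almost every $R$.
\item Suppose that the goals span. For each $\gamma$, the matrix $M^\pi$ has full rank for almost every $\pi$. For each $\pi$, it has full rank for all but at most $n(n-1)$ values of $\gamma$, and there are $\gamma^-,\gamma^+\in(0,1)$ such that it has full rank whenever $\gamma<\gamma^-$ or $\gamma>\gamma^+$.
\item If $Q$ is $\ep$-approximate and $M$ has full rank, then $\hat P(s,a)=M^+Q(s,a)$ has error at most
\[
\norm{M^+}_1(1+\gamma m)\,\ep .
\]
Conversely, let $n,m\ge2$ and $0<\ep\le2/(1+\gamma)$. There are spanning goals and a policy for which every estimator has error at least $(1+\gamma)\ep/2$, for some kernel and some such $Q$.
\end{enumerate}
\end{theorem}

The quantifiers and the range of $\ep$ in the lower bound are those of the proof in \citep[Appendix~C.3]{Letcher2026}. The count in (b) is half of the bound $2n(n-1)$ given there.

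That appendix proves more, in the proposition ``Finite MDPs, Exact''. It allows the kernel to be the generic parameter, and it allows the policy to adapt to the MDP. Write $M^\star$ for the matrix $M^\pi$ of a policy that is optimal for each goal from every state. Write $\pi^\alpha$ for the optimal entropy-regularised policy at temperature $\alpha>0$, defined in Appendix~\ref{app:soft}. The additional claims are as follows.

\begin{theorem}[Kernels and optimal policies; Letcher et al.\ \citep{Letcher2026}]\label{thm:strong}
Let $L\ge n$. In each claim one parameter varies and the others are fixed. Whenever $R$ is fixed, assume that the goals span.
\begin{enumerate}[label=(\alph*)]
\item $M^\pi$ has full rank for almost every $P$.
\item $M^\star$ has full rank for almost every $R$, for almost every $P$, and for every $\gamma$ outside a finite subset of $(0,1)$.
\item $M^{\pi^\alpha}$ has full rank for all but finitely many $\alpha>0$, and hence for all sufficiently small and all sufficiently large $\alpha>0$.\footnote{Adding the point $\alpha=0$, as in \citep{Letcher2026}, does not affect finiteness. The rank can drop at that point, by the example in the introduction.}
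\end{enumerate}
\end{theorem}

Table~\ref{tab:tools} compares the two proofs. No result of \citep{Letcher2026} is assumed in ours.

\begin{table}[ht]
\centering\small
\caption{What each proof uses, for the claims where they differ.}\label{tab:tools}
\vspace{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l p{0.42\linewidth} p{0.32\linewidth}@{}}
\toprule
\textbf{Claim} & \textbf{Letcher et al.\ \citep{Letcher2026}} & \textbf{This paper}\\
\midrule
Rewards & Gram determinant, a witness, zeros of polynomials & Linear change of variables\\
Discount factors & Cramer, Leibniz, Cauchy--Binet, degree count & Lemma~\ref{lem:eigen}\\
Policies, kernels & The same determinant, witnesses, zeros of multivariate rational functions & Lemma~\ref{lem:eigen}, polar coordinates\\
Lower bound & Resolvent of a swap chain & $Q=P+\text{constant}$\\
Temperatures & Implicit function theorem, definability in $\R_{\exp}$, Wilkie's theorem & Implicit function theorem, one Taylor series\\
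\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{World models from agents.}
Both theorems, and the formulation \eqref{eq:bellman}--\eqref{eq:rows}, come from Letcher et al.\ \citep{Letcher2026}, whose proof is the only earlier one that we know. We keep four of their ideas: the use of a goal-independent policy as a full-rank reference point, the perturbation estimate for the upper bound, the finite union over deterministic policies, and the change of variables $R\mapsto M^\pi$, which they apply to deterministic and local MDPs. Our lower bound, like theirs, is a standard two-point argument; only the example differs. Neighbouring results recover dynamics from other data. Adamczyk \citep{Adamczyk2025} uses one value function in a deterministic MDP, Richens et al.\ \citep{Richens2025} use policies for multi-step goals, and Batra \citep{Batra2026} determines what is revealed by the optimal actions for every reward in a class.

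\textbf{Linearisation.}
Treating values as rational functions of the discount factor goes back at least to Blackwell \citep{Blackwell1962}. In linear systems theory, it is classical that the zeros of a rational matrix function can be found from a larger linear eigenvalue problem \citep{Rosenbrock1970,SuBai2011,AlamBehera2015}. Lemma~\ref{lem:eigen} is an instance of that principle, and $K$ is a version of the matrix $A-BD^{-1}C$ that governs the zeros of a state-space system. Our contribution is to apply it to the goal-conditioned Bellman equation, where it can be proved directly in a few lines.

\textbf{Low temperatures.}
Letcher et al.\ control small temperatures through the o-minimality of the real exponential field \citep{Wilkie1996}. Our first step, subtracting the optimal value function, is potential-based shaping \citep{Ng1999}. M\"uller and Cayci \citep{MullerCayci2024} showed that action gaps govern the exponential decay of the regularisation error. In a similar spirit to Appendix~\ref{app:soft}, but for a different problem, Jenkinson and Pollicott \citep{JenkinsonPollicott2026} gave an elementary proof of Br\'emont's theorem on equilibrium measures at zero temperature.

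\section{Conclusion}\label{sec:conclusion}

Spanning goals rarely have dependent values because, along a suitable line in parameter space, every failure requires a different eigenvalue of the same operator. This gives a short proof of the finite identifiability theorem of \citep{Letcher2026}. Its stronger form needs only textbook dynamic programming and analysis in addition.

\textbf{Limitations.}
We do not revisit the separate results of \citep{Letcher2026} on deterministic, local or continuous MDPs, or on the convergence of $P$-learning. Like the original proof, ours gives no bound on $\norm{M^+}_1$ for general policies.

\textbf{Future Work.}
It would be useful to know whether the spectrum of $K$ also gives practical estimates of this norm, and how many exceptional temperatures can occur.

\clearpage
\appendix

\section{Proofs for the Main Theorem}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:eigen}}\label{app:lemma}

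\begin{proof}
Let $\phi_l(y)$ be the $l$th coordinate of $y$ in the basis $b_1,\dots,b_n$. On the space $Z\coloneqq\{(z_1,\dots,z_n)\in(\R^n)^n:\sum_lz_l=0\}$, which has dimension $n(n-1)$, define a linear map by
\[
(Kz)_l\coloneqq B_lz_l-\phi_l\Big(\sum\nolimits_kB_kz_k\Big)\,b_l .
\]
These vectors sum to zero, so $K$ maps $Z$ to itself.

Suppose that $\sum_lc_lx_l=0$ with $c\ne0$, and put $z_l\coloneqq c_lx_l$. Then $z\in Z$ and
\begin{equation}\label{eq:terms}
z_l=c_lb_l+tB_lz_l ,
\end{equation}
which shows that $z\ne0$. Summing \eqref{eq:terms} over $l$ and taking coordinates gives $c_l=-t\,\phi_l(\sum_kB_kz_k)$. With this substitution, \eqref{eq:terms} reads $z=tKz$. Hence $t\neq0$, and $1/t$ is one of the at most $n(n-1)$ eigenvalues of $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a--b)}\label{app:exact}

\begin{proof}
\textbf{Part (a).}
By \eqref{eq:rows}, $R_l=(I-\gamma P^{\pi_l})M^\pi_l$. So $R\mapsto M^\pi$ is a linear bijection of $\R^{L\times n}$, and preserves null sets in both directions. Almost every $L\times n$ matrix has rank $n$: by Fubini, each of its first $n$ rows almost always avoids the proper subspace spanned by the earlier rows.

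\textbf{Part (b).}
Order the goals so that $R_1,\dots,R_n$ is a basis. It suffices for $M^\pi_1,\dots,M^\pi_n$ to be independent.

For discount factors, apply Lemma~\ref{lem:eigen} to \eqref{eq:rows} with $t=\gamma$. At most $n(n-1)$ values fail, and $0$ is not one of them. They therefore lie in some interval $[\gamma^-,\gamma^+]\subset(0,1)$.

For policies, consider a line $\pi=\pi^0+t\theta$ through the uniform policy $\pi^0$. Along it,
\begin{equation}\label{eq:line}
P^{\pi_l}=C+tD_l ,
\end{equation}
where the $D_l$ are fixed and the stochastic matrix $C$ is the same for every goal. With $H\coloneqq(I-\gamma C)^{-1}$, equation \eqref{eq:rows} becomes
\begin{equation}\label{eq:recentred}
M^\pi_l=HR_l+t\,(\gamma HD_l)\,M^\pi_l .
\end{equation}
Since $HR_1,\dots,HR_n$ is a basis, Lemma~\ref{lem:eigen} shows that at most $n(n-1)$ policies on the line fail, and that $\pi^0$ does not. The set of failing policies is closed, by continuity of $M^\pi$, and meets every line through $\pi^0$ in a finite set. Integrating in polar coordinates about $\pi^0$ shows that it is null. (If $m=1$, then $\pi^0$ is the only policy and the set is empty.)
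\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{app:approx}

\begin{proof}
\textbf{Upper bound.}
Put $E\coloneqq Q-Q^\pi$. Column $s$ of $M-M^\pi$ has entries $\gamma\sum_a\pi_l(a\mid s)E_l(s,a)$, so its $\ell_1$ norm is at most $\gamma\sum_a\norm{E(s,a)}_1\le\gamma m\ep$. By $M^+M=I$ and \eqref{eq:bellman},
\begin{equation}\label{eq:error}
\hat P(s,a)-P(s,a)=M^+\big[E(s,a)-(M-M^\pi)P(s,a)\big],
\end{equation}
and the bracket has $\ell_1$ norm at most $\ep+\gamma m\ep$.

\textbf{Lower bound.}
Take the indicator goals $R_l=e_l$ for $l\le n$. Any further goals get zero rewards and zero values, and we omit them. Let $\pi$ always play $a_1$, and let every action except $a_2$ lead to $s_1$. From time $2$ onwards the agent is in $s_1$, so
\[
Q^\pi(s,a)=P(s,a)+\tfrac{\gamma}{1-\gamma}\,e_1 .
\]
Put $\delta\coloneqq\min\{1,\ep\}\ge(1+\gamma)\ep/2$, and define two such kernels by $P^\pm(s,a_2)\coloneqq\frac{1\pm\delta}{2}e_1+\frac{1\mp\delta}{2}e_2$. The average $Q$ of their values is $\ep$-approximate for both. Its matrix $M=I+\frac{\gamma}{1-\gamma}e_1\one^\top$ is triangular with positive diagonal, so has full rank. As $\norm{P^+(s,a_2)-P^-(s,a_2)}_1=2\delta$, any estimate made from $Q$ has error at least $\delta$ for one of the two kernels.
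\end{proof}

\section{Proofs for the Stronger Form}\label{app:strong}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. Besides Banach's fixed-point theorem, we use the following textbook facts.
\begin{itemize}[leftmargin=*]
\item \emph{Dynamic programming} \citep[Chapter~6]{Puterman1994}. Each goal has a deterministic policy that is optimal from every state, and the optimal values satisfy $V^\star_l(s)=\max_aP(s,a)\cdot(R_l+\gamma V^\star_l)$.
\item \emph{Analytic functions} \citep{KrantzParks2002}. If $G(w,u)$ is real-analytic near a zero $(w_0,u_0)$ at which $\partial_uG$ is invertible, then $G(w,u(w))=0$ has a real-analytic solution near $w_0$ with $u(w_0)=u_0$. A real-analytic function on $\R$ that is not identically zero has finitely many zeros in each bounded interval.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:strong}(a--b)}

\begin{proof}
\textbf{Part (a).}
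Along any line through the uniform kernel, \eqref{eq:line} holds with $C=\one\one^\top/n$. The argument that follows \eqref{eq:line} therefore applies with kernels in place of policies.

\textbf{Part (b).}
At each parameter value, $M^\star=M^\pi$ for one of the finitely many deterministic policies $\pi$. So each failure set for $M^\star$ lies in a finite union of the failure sets in Theorem~\ref{thm:main}(a), part (a) above, or Theorem~\ref{thm:main}(b), respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}(c)}\label{app:soft}

Write $\beta=1/\alpha$. The soft values and the entropy-regularised policy are defined by
\begin{equation}\label{eq:soft}
e^{\beta V^\alpha_l(s)}=\sum\nolimits_ae^{\beta P(s,a)\cdot(R_l+\gamma V^\alpha_l)},
\qquad
\pi^\alpha_l(a\mid s)\propto e^{\beta P(s,a)\cdot(R_l+\gamma V^\alpha_l)} .
\end{equation}
Existence and uniqueness of $V^\alpha$ follow from steps (i) and (ii) below. As in \citep{Letcher2026}, the matrix $M^{\pi^\alpha}$ is formed from the ordinary, unregularised values of this policy.

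\begin{proof}
Discard all but $n$ spanning goals, so that $M^\pi$ is square.

\textbf{(i) Change of variables.}
The action gaps $\Delta_{lsa}\coloneqq V^\star_l(s)-P(s,a)\cdot(R_l+\gamma V^\star_l)$ are non-negative, and for each $(l,s)$ at least one is zero. In terms of $u\coloneqq\beta(V^\alpha-V^\star)$ and $w_{lsa}\coloneqq e^{-\beta\Delta_{lsa}}$, equation \eqref{eq:soft} reads
\begin{equation}\label{eq:weights}
u_l(s)=\log\sum\nolimits_aw_{lsa}\,e^{\gamma P(s,a)\cdot u_l},
\qquad
\pi_l(a\mid s)\propto w_{lsa}\,e^{\gamma P(s,a)\cdot u_l} .
\end{equation}
The temperature now enters only through $w$. Let $J$ index the positive gaps. We keep the other weights equal to $1$, and let $w$ range over the closed orthant $[0,\infty)^J$.

\textbf{(ii) Analyticity, including at $w=0$.}
Each sum in \eqref{eq:weights} contains a term of weight $1$, so is positive. The right-hand side of the first equation is thus analytic near every $(w,u)$ with $w\ge0$, and its Jacobian in $u$ is $\gamma$ times a stochastic matrix. It is therefore a contraction in the supremum norm, with a unique fixed point $u(w)$ and associated policy $\pi(w)$. The identity minus this Jacobian is invertible, so the implicit function theorem gives an analytic solution near each point of the orthant. By uniqueness, this solution agrees with $u(w)$ for $w\geq0$. Hence
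\[
F(w)\coloneqq\det M^{\pi(w)}
\]
extends analytically to a neighbourhood of each point of the orthant.

\textbf{(iii) Bounded $\beta$.}
The function $f(\beta)\coloneqq F\big((e^{-\beta\Delta_j})_{j\in J}\big)$ is analytic on $\R$, and equals $\det M^{\pi^\alpha}$ for $\beta=1/\alpha>0$. At $\beta=0$ all weights are $1$, so $u\equiv(\log m)/(1-\gamma)$ and the policy is uniform. Thus $f(0)\ne0$, by \eqref{eq:recentred} with $t=0$. It follows that $f$ has finitely many zeros in each bounded interval.

\textbf{(iv) Large $\beta$.}
The Taylor series of $F$ at $0$ gives an absolutely convergent expansion
\[
f(\beta)=\sum_{k\in\N_0^J}F_k\,e^{-\beta\,k\cdot\Delta}
\qquad\text{for all sufficiently large }\beta .
\]
Since $\Delta_j>0$ on $J$, only finitely many $k$ have $k\cdot\Delta$ below any given bound. Collecting equal exponents and deleting zero terms, we obtain $f(\beta)=\sum_{i\geq0}c_ie^{-\lambda_i\beta}$ with $\lambda_0<\lambda_1<\cdots$ and every $c_i\ne0$. The sum is non-empty, because $f$ does not vanish on an interval by (iii). Dominated convergence gives $e^{\lambda_0\beta}f(\beta)\to c_0\ne0$ as $\beta\to\infty$. So $f$ has no large zeros, and by (iii) it has only finitely many in $(0,\infty)$.
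\end{proof}

\subsection{Refinements of the Error Bound}

Two further claims accompany the upper bound in \citep[Appendix~C.3]{Letcher2026}, and both follow from Appendix~\ref{app:approx}. We showed there that $\norm{M-M^\pi}_1\le\kappa\ep$ with $\kappa=\gamma m$. For a goal-independent policy one can take $\kappa=\gamma$, since column $s$ is then $\gamma$ times an average of the vectors $E(s,a)$. If $M^\pi$ has full rank and $\norm{(M^\pi)^+}_1\le N$, then
\[
\norm{Mx}_1\ge(1/N-\kappa\ep)\norm{x}_1\qquad\text{for all }x\in\R^n .
\]
So $M$ has full rank whenever $\kappa\ep N<1$, which is the first claim. For a goal-independent policy and $R=I$, equation \eqref{eq:rows} gives $(M^\pi)^{-1}=I-\gamma(P^\pi)^\top$, so we may take $N=1+\gamma$. When $\gamma(1+\gamma)\ep<1$, equation \eqref{eq:error} then bounds the error by
\[
\frac{(1+\kappa)\ep}{1/N-\kappa\ep}=\frac{(1+\gamma)^2\ep}{1-\gamma(1+\gamma)\ep},
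\]
which is the second.

\end{document}
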